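# Information Capacity of Sparse Associative Memory with Optimally Encoded Keys and One-Step Recall

Claude

*Autonomous unpublished manuscript*

**Abstract**—A layer of $n$ threshold neurons with $n$ input lines is to associate binary keys of fixed activity, at most $1/2$, with independent random patterns having about $n^{1-e}$ active components, $0<e<1$. Each pattern must be recalled exactly, in one step, from every version of its key in which up to a fraction $p$ of the active components are displaced. The keys may be designed freely in advance, and the weights may be chosen by any rule. We prove that the information capacity is $(1/3+o(1))\log_2(1/p)$ bits per synapse, where first $n\to\infty$ and then $p\to0$. This holds both with fixed thresholds and with activity control. For keys with $p^{-\gamma}\log_2 n$ active components, $0\le\gamma\le2$, the coefficient is $\min(\gamma/2,\,1/2-\gamma/4)$, so that the best sparseness is $\gamma=2/3$. For an autoassociative network with suitably encoded patterns, we prove a lower bound with coefficient $1/12$.

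**Keywords**—Associative memory, Optimal encoding, Information capacity, One-step recall, Activity control.

## 1. INTRODUCTION

Willshaw, Buneman, and Longuet-Higgins (1969) and Palm (1980) found that a matrix memory stores up to $\ln 2\approx0.69$ bits per synapse when its patterns are very sparse. Amari (1989) made the encoding itself the object of study. He compared random encodings of different sparseness under the Hebb rule, and obtained an information capacity of order $n^2$ for $n$ neurons. He also introduced a radius $p$ of one-step recall for cues of fixed activity, and described how it is traded against the number of memories. Rigorous bounds for logarithmically sparse random patterns were given by Gripon, Heusel, Löwe, and Vermet (2016).

Optimizing the weights has so far changed only the constant in front of $n^2$. Unbiased random outputs allow at most 2 bits per synapse, whatever the keys are (Cover, 1965). For sparse outputs and random keys, Gardner (1988) calculated the limit $1/(2\ln2)\approx0.72$. Baldi and Vershynin (2021) proved this value for Gaussian keys, using the work of Donoho and Tanner (2009). Barnfield, Kim, Nichani, Lee, and Lu (2026) proved the corresponding threshold for winner-take-all retrieval with Gaussian embeddings.

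Larger figures are known in other settings. Real keys on the moment curve allow a neuron to select any set of at most $n/2$ keys (Gale, 1963), but these keys are not binary and no noise is allowed for. Unbounded information per weight is also obtained by adding hidden layers (Maass, 1994), or by counting only the synapses that survive pruning (Knoblauch, Palm, & Sommer, 2010). The networks of Hillar and Tran (2018) have very many robust attractors, but these form a fixed code and do not hold arbitrary data.

We ask how much one layer of ordinary neurons can store, at a given radius of recall, when the binary encoding of the keys and the weights are both optimal. For random sparse items, the answer is

$$C_I=\left(\frac13+o(1)\right)n^2\log\frac1p\quad\text{bits},$$

where first $n\to\infty$ and then $p\to0$. Thus no constant bounds the information per synapse, even if the memory is required to correct a positive fraction of errors. The optimum is attained by keys with about

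$$k=p^{-2/3}\log n$$

active components. We also determine the coefficient for every other power of $p$.

The construction rests on a binary code in which $N$ input lines imitate almost $N$ orthogonal analog lines, used one at a time, each with $N^{1/2-o(1)}$ levels. It combines the idea behind the coin-weighing designs of Lindström (1965) and Cantor and Mills (1966) with correlation-immune functions (Siegenthaler, 1984). A small Willshaw memory takes care of exceptional items; Barnfield et al. (2026) likewise reserve a few coordinates for repairs. The converse uses the argument of Chow (1961) that correlations determine a threshold function. It also uses the device of adding a normal vector to a point, which is familiar from Minty (1962) and from the approximation of convex bodies (Dudley, 1974).

The sharp results concern crossassociative memory and one-step recall from every noisy version of a key. For autoassociative memory we prove only a lower bound. Our weights are not Hebbian, and the construction is effective only for extremely small $p$. It identifies the limit and is not offered as a practical design.

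## 2. ASSOCIATIVE MEMORY WITH ARBITRARY WEIGHTS

Consider $n$ neurons which receive a common input $\mathbf x\in\{0,1\}^n$. The potential of neuron $i$ is

$$u_i(\mathbf x)=\mathbf w_i\cdot\mathbf x-h_i,\tag{2.1}$$

where $\mathbf w_i\in\mathbb R^n$ and $h_i\in\mathbb R$ are arbitrary.

With *fixed thresholds*, the network recalls $\mathbf r\in\{0,1\}^n$ from $\mathbf x$ if $u_i(\mathbf x)>0$ exactly when $r_i=1$. With *activity control*, a prescribed number of neurons with the largest potentials fire. A pattern $\mathbf r$ with this number of ones is then recalled if

$$u_i(\mathbf x)>u_j(\mathbf x)\qquad\text{whenever } r_i=1,\ r_j=0.\tag{2.2}$$

Recall with fixed thresholds implies (2.2). We therefore prove lower bounds for fixed thresholds and upper bounds for activity control.

Let $\mathbf s$ be a binary vector with $k$ ones. A *$p$-noisy version* of $\mathbf s$ is obtained by changing at most $\lceil pk\rceil$ ones to zeros and equally many zeros to ones. The pairs $(\mathbf s^\mu,\mathbf r^\mu)$, $\mu=1,\dots,m$, are *stored with radius $p$* if each $\mathbf r^\mu$ is recalled from every $p$-noisy version of $\mathbf s^\mu$. This is the literal form of the one-step recall region of Amari (1989, Section 5). His calculation treats one noisy version of each pattern.

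## 3. ENCODING OF ITEMS AND KEYS

Logarithms are to base 2. Fix $0<e<1$ and put $a=\lceil n^{1-e}\rceil/n$. The *items* $\mathbf r^1,\dots,\mathbf r^m$ are independent and uniformly distributed over the binary vectors with $an$ ones. Each carries

$$I=\log\binom n{an}=(1+o(1))\,an\log\frac1a\tag{3.1}$$

bits. We call $\mu$ the *label* of the item. The *column* of neuron $i$ is

$$A_i=\{\mu:r_i^\mu=1\}.$$

It contains each label independently with probability $a$, and its expected size is $P=ma$.

The *keys* $\mathbf s^1,\dots,\mathbf s^m$ are any binary vectors with a common number $k$ of ones, $1\le k\le n/2$. They are chosen before the items are drawn, so they carry no information about the items. The weights and thresholds are chosen afterwards.

Let $m(n,k,p)$ be the largest $m$ for which some choice of keys makes storage with radius $p$ possible with probability at least $1/2$. The information capacities are

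$$C_I(n,k,p)=I\,m(n,k,p),\qquad C_I(n,p)=\max_{1\le k\le n/2}C_I(n,k,p).\tag{3.2}$$

## 4. INFORMATION CAPACITY AND RADIUS OF RECALL

Both theorems of this section hold for fixed thresholds and for activity control.

**Theorem 1.** Fix $0<e<1$ and $\varepsilon>0$. For every sufficiently small fixed $p>0$ and all sufficiently large $n$,

$$\left|\frac{C_I(n,p)}{n^2\log(1/p)}-\frac13\right|\le\varepsilon.\tag{4.1}$$

The proofs are given in Section 6. They show that the probability of storage tends to 1 at the lower bound and to 0 at the upper bound. By (3.1), the corresponding number of items is

$$\left(\frac13+o(1)\right)\frac{n^{1+e}\log(1/p)}{e\log n}.$$

To describe the effect of the sparseness of the keys, put

$$g(\gamma)=\begin{cases}\gamma/2,&0\le\gamma\le2/3,\\ 1/2-\gamma/4,&2/3\le\gamma\le2,\\ 0,&\text{otherwise.}\end{cases}\tag{4.2}$$

**Theorem 2.** Fix $0<e<1$, $\gamma\ge0$ and $\varepsilon>0$, and let $k=\lceil p^{-\gamma}\log n\rceil$. For every sufficiently small fixed $p>0$ and all sufficiently large $n$,

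$$\left|\frac{C_I(n,k,p)}{n^2\log(1/p)}-g(\gamma)\right|\le\varepsilon.\tag{4.3}$$

The upper bound holds uniformly over $1\le k\le n/2$, with $\gamma$ defined by $k=p^{-\gamma}\log n$.

Theorem 1 follows, since the maximum of $g$ is $g(2/3)=1/3$. The coefficient does not depend on the sparseness exponent $e$ of the items, but it depends strongly on the keys. In particular, keys whose number of ones is a positive power of $n$ give coefficient zero, however they are designed.

The two branches have a simple interpretation. The entries of the Hebbian matrix $\sum_\mu\mathbf r^\mu(\mathbf s^\mu)^{\mathsf T}$ have average value $\lambda=Pk/n$, which is roughly $p^{-\gamma}$. They are integers which fluctuate by about $\sqrt\lambda$, and this limits a synapse to $\frac12\log\lambda$ bits. Noise can move them by about $p\lambda$, and this leads to the second limit $\frac12\log\bigl(1/(p\sqrt\lambda)\bigr)$. The two limits agree when $\lambda=p^{-2/3}$.

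## 5. AUTOASSOCIATIVE MEMORY

In an autoassociative network the inputs are the states of the neurons themselves. We encode an item by attaching a key to it.

**Theorem 3.** Fix $\varepsilon>0$ and a sufficiently small $p>0$. For large even $n$, put $k=\lceil p^{-2/3}\log(n/2)\rceil$. There are keys $\mathbf s^1,\dots,\mathbf s^m\in\{0,1\}^{n/2}$, with $k$ ones each, such that

$$m\log\binom{n/2}{k}\ge\left(\frac1{12}-\varepsilon\right)n^2\log\frac1p\tag{5.1}$$

and the following holds. Let $\mathbf r^\mu\in\{0,1\}^{n/2}$ be independent uniform vectors with $k$ ones. With probability tending to 1, some network of $n$ neurons, with fixed thresholds and no self-connections, maps every $p$-noisy version of each $(\mathbf s^\mu,\mathbf r^\mu)$ to $(\mathbf s^\mu,\mathbf r^\mu)$ in one step. Its next state depends only on the first half of its present state.

The last property shows that all the information counted in (5.1) is retrieved from the weights. None of it has to be supplied by the cue.

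## 6. PROOFS

### 6.1. The lower bound

Fix $0<\gamma<2$ and $0<\delta<\min\{g(\gamma),1/10\}$. Put

$$\ell=\log\frac1p,\qquad t=\lfloor(\gamma-\delta)\ell\rfloor,\qquad N=2^t,\qquad q=2^{\lfloor(g(\gamma)-\delta)\ell\rfloor}.$$

We first take $p$ small, so that $t$ is large, and then let $n\to\infty$. A factor written $N^{o(1)}$ is independent of $n$ and equals $2^{o(t)}$. Concerning $a$, the construction uses only $1/n\le a\le n^{-e/2}$. Let

$$m=\left\lfloor\frac{(1-5\delta)\,n\log q}{a\log(1/a)}\right\rfloor.\tag{6.1}$$

Then $P=ma$ is of order $n/\log n$, and $m\le n^2$. By (3.1), $mI\sim(1-5\delta)n^2\log q$.

We construct random keys, independent of the items, for which storage succeeds with probability tending to 1. By averaging, the keys can then be fixed. Since $\delta$ is arbitrary, this gives the lower bound of Theorem 2.

**Binary imitation of analog lines.** For $S\subset\{1,\dots,t\}$ and $z\in\{0,1\}^t$, write $\chi_S(z)=(-1)^{\sum_{j\in S}z_j}$. Put

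$$\mathcal S=\{S:\ \bigl||S|-t/2\bigr|\le t^{2/3}\},\qquad Q=2^{\lfloor t/2-t^{3/4}\rfloor}.$$

By Chebyshev's inequality, $|\mathcal S|/N\to1$ as $t\to\infty$. The following lemma is proved in Appendix A.

**Lemma 1.** Let $t$ be large. For every $S\in\mathcal S$ and every multiple $\tau$ of $1/Q$ in $[-1,1]$, there is a function $x_{S,\tau}:\{0,1\}^t\to\{0,1\}$ with exactly $N/2$ ones such that, for all $S'\in\mathcal S$,

$$\frac2N\sum_z\chi_{S'}(z)\,x_{S,\tau}(z)=\begin{cases}\tau,&S'=S,\\0,&S'\ne S.\end{cases}\tag{6.2}$$

A *block* is a set of $N$ input lines indexed by $z$. It has one *slot* for each $S\in\mathcal S$. Every slot of every block receives an independent uniform sign $\omega_S$.

A *register* is a collection of blocks, and different registers use disjoint lines. Each key writes one value into exactly one slot of each register. Writing $\tau$ into slot $S$ means that its block carries $x_{S,\omega_S\tau}$ and the other blocks of the register carry zeros.

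Suppose that coefficients $c_S$ are assigned to the slots of a block. Give its lines the weights

$$w(z)=\frac2N\sum_{S\in\mathcal S}\omega_Sc_S\chi_S(z).\tag{6.3}$$

By (6.2), a key which writes $\tau$ into slot $S$ receives the response $c_S\tau$.

Given a bound $\Gamma$ on the $|c_S|$, call the block *bad* if

$$\max_z|w(z)|>2\Gamma t^2/\sqrt N.\tag{6.4}$$

If the coefficients are independent of the signs of the block, Hoeffding's inequality bounds the probability of (6.4) by $2N\exp(-t^4/2)\le2^{-t^4/2}$.

**First part of the keys.** Put $X_0=3t^{-3/2}P$ and $\Lambda=\lceil20\log n\rceil$. Take $\Lambda$ registers with $\lceil16X_0/|\mathcal S|\rceil$ blocks each. In each of these registers, every key writes the value 1 into an independent uniformly chosen slot.

**Lemma 2.** Let $X$ be a set of at most $X_0$ labels, independent of these registers. With probability at least $1-n^{-8}$, there are weights on their lines, of magnitude at most $N^{-1/2+o(1)}/\log n$, whose total response $f(\nu)$ to the key $\nu$ satisfies

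$$f(\nu)=0\quad(\nu\in X),\qquad -2\le f(\nu)\le-1\quad(\nu\notin X).$$

*Proof.* Assign coefficient 0 to the slots used by $X$, and $-1$ to all other slots. Use (6.3) with $\Gamma=1$, replace the weights of bad blocks by zero, and multiply all weights by $2/\Lambda$.

Then $f=0$ on $X$. For $\nu\notin X$, each register contributes either $-2/\Lambda$ or 0. It contributes 0 with probability at most $1/16+2^{-t^4/2}\le1/8$, independently of the other registers. The probability that at least half of them contribute 0 is at most $2^\Lambda8^{-\Lambda/2}\le n^{-10}$. There are at most $n^2$ labels. ∎

**Second part of the keys.** Put $L=\lceil\sqrt t\rceil$ and $M=t^2$, and let $K$ be the power of two in $[t^2,2t^2)$. Let $G$ be the least multiple of $|\mathcal S|$ which is at least $P/((1-\delta)L)$.

Take $G$ *buckets*, each divided into *cells* numbered $1,\dots,K$. Distribute the labels as evenly as possible over all the cells. For large $n$, a bucket has at most $(1-\delta/2)L/a$ labels, and a cell has at most $L/(aK)\le1/a$.

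Let $\Sigma$ be a largest subset of $\{1,\dots,q\}^M$ on which the Euclidean norm is constant. Then $|\Sigma|\ge q^M/(Mq^2)$. Put

$$d=\left\lceil\frac{\log(1/a)}{(1-2\delta)M\log q}\right\rceil\ \ge\ \frac{e\log n}{2t^3}.\tag{6.5}$$

A word of $\Sigma^d$ is at Hamming distance less than $\delta d$ from at most $2^d|\Sigma|^{\delta d}$ words. Greedy selection therefore gives a code of minimum distance at least $\delta d$ and of size at least

$$(|\Sigma|^{1-\delta}/2)^d\ge q^{(1-2\delta)Md}\ge1/a.$$

Give distinct codewords to the labels within each cell.

For each of the $d$ positions of a codeword, take $LM+K$ registers, each with one slot for every bucket. The buckets are divided into *sectors* of $|\mathcal S|$ buckets, and a sector occupies one block of each register.

Suppose that a label lies in cell $c$ and has the letter $\mathbf y\in\Sigma$ at the given position. Into the slots of its bucket, one in each register, its key writes the values

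$$\frac{c^{\,j}y_b}{K^Lq}\quad(0\le j<L,\ 1\le b\le M),\qquad \mathbf 1\{c=c'\}\quad(1\le c'\le K).\tag{6.6}$$

These values are allowed by Lemma 1. Indeed, $K^L=N^{o(1)}$ and $g(\gamma)-\delta<(\gamma-\delta)/2$, so $K^Lq$ is a power of two not exceeding $Q$.

**Number of lines.** The second part uses $d(LM+K)GN/|\mathcal S|$ lines. By (6.1) and (6.5), its ratio to $n$ tends, as $n\to\infty$, to

$$\frac{1-5\delta}{(1-\delta)(1-2\delta)}\left(1+\frac K{LM}\right)\frac N{|\mathcal S|}.$$

The first factor is at most $1-2\delta$, and the other two tend to 1 as $t\to\infty$. The first part uses $O(\Lambda X_0)=O(t^{-1/2}n)$ lines. Hence at least $\delta n$ lines remain free when $t$ is large.

Every key has the same number of ones so far, namely

$$\frac N2\bigl(\Lambda+d(LM+K)\bigr)\le N^{1+o(1)}\log n\le k/2.$$

We bring this number up to $k$ by setting some free lines to 1 in all keys. The other free lines are always 0. All free lines receive weight zero.

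**Weights of one neuron.** Let $A$ be the column of the neuron. Call $\mu\in A$ *isolated* if its bucket contains at most $L$ members of $A$ and its cell contains no other member. Let $X$ be the set of members which are not isolated.

Given $\mu\in A$, a union bound for its cell and Chernoff's bound for its bucket give

$$\operatorname{Prob}\{\mu\in X\mid\mu\in A\}\le L/K+\exp(-c_\delta L)\le2t^{-3/2},$$

where $c_\delta>0$. The buckets contribute independently to $|X|$, and each contribution is bounded by a binomial variable of mean at most $L$. By Bernstein's inequality, $|X|\le X_0$ except with probability $\exp(-\Omega(P))$. We apply Lemma 2 to $X$ and obtain the response $f$.

It remains to raise the isolated members from $f(\mu)$ to zero, without raising any other label and without changing the response on $X$. Fix a position and a bucket. By a choice of slot coefficients, the values (6.6) produce any response of the form

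$$\psi(c,\mathbf y)=\sum_{b=1}^M\pi_b(c)\,y_b+\beta_c,\tag{6.7}$$

where the $\pi_b$ are polynomials of degree less than $L$ and the $\beta_c$ are constants.

If the bucket has more than $L$ members of $A$, take $\psi=0$. Otherwise impose the following conditions.

1. If cell $c$ contains an isolated member $\mu$, whose letter at this position is $\mathbf y^\mu$, then for $\mathbf y\in\Sigma$,
$$\psi(c,\mathbf y)=|f(\mu)|\left(1-\frac2\delta\|\mathbf y-\mathbf y^\mu\|^2\right).\tag{6.8}$$
2. If cell $c$ contains several members, then $\psi(c,\mathbf y)=0$.
3. If cell $c$ contains no member, then $\psi(c,\mathbf y)\le0$ for $\mathbf y\in\Sigma$.

The right side of (6.8) is affine in $\mathbf y$ on $\Sigma$, because the norm is constant there. Thus the first two conditions prescribe each $\pi_b$ at no more than $L$ integer points, with values of magnitude at most $8q/\delta$. Lagrange interpolation gives polynomials with coefficients of magnitude at most $(8q/\delta)L(K+1)^L$. The third condition is met by a negative $\beta_c$ of magnitude $q^2N^{o(1)}$.

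All slot coefficients are therefore bounded by a common $\Gamma=q^2N^{o(1)}$. They are independent of the signs in the second part.

Call a position *bad for a sector* if one of the corresponding $LM+K$ blocks is bad. Given $A$ and $f$, this has probability at most $2^{-t^4/3}$, independently for different positions. By (6.5), the probability of at least $\delta d/2$ bad positions is at most

$$2^d\,2^{-\delta dt^4/6}\le n^{-10}$$

when $t$ is large. Suppose that this occurs in no sector. In each sector, set the weights of the bad positions to zero. Divide the remaining weights (6.3) by the number of good positions.

The response of the second part is now the average of $\psi$ over the good positions. It equals $|f(\mu)|$ for an isolated member $\mu$, and zero on $X$. A nonmember in the cell of an isolated $\mu$ differs from $\mu$ in at least $\delta d/2$ good positions. At each of them $\|\mathbf y-\mathbf y^\mu\|^2\ge1$, so its response is nonpositive by (6.8). All other nonmembers have nonpositive response by construction.

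Adding the two parts, we obtain

$$\mathbf w\cdot\mathbf s^\mu=0\quad(\mu\in A),\qquad \mathbf w\cdot\mathbf s^\mu\le-1\quad(\mu\notin A),\qquad \|\mathbf w\|_\infty\le\frac{q^2N^{-1/2+o(1)}}{\log n}.\tag{6.9}$$

The total failure probability is $o(1/n)$. Hence (6.9) holds for all $n$ neurons with probability tending to 1.

**Noise.** A $p$-noisy version differs from its key in at most $2\lceil pk\rceil\le8p^{1-\gamma}\log n$ components. The weighted sum therefore changes by at most

$$8p^{1-\gamma}q^2N^{-1/2+o(1)}=p^{\,1-\gamma/2-2g(\gamma)+3\delta/2+o(1)}\le p^{\delta},\tag{6.10}$$

since $2g(\gamma)\le1-\gamma/2$. For small $p$, the common threshold $-1/2$ gives exact recall. This proves the lower bound.

### 6.2. The upper bound

Fix $0<\varepsilon<1/10$ and take $p$ sufficiently small in terms of $e$ and $\varepsilon$. Let $k\le n/2$ and the keys be arbitrary, and define $\gamma$ by $k=p^{-\gamma}\log n$. With $\ell=\log(1/p)$, put

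$$B=(g(\gamma)+5\varepsilon)\ell,\qquad m=\left\lceil\frac{Bn}{a\log(1/a)}\right\rceil.\tag{6.11}$$

Then $mI=(B+o(1))n^2$. We show that the probability of storing $m$ items tends to zero, uniformly in $k$ and the keys. A network which stores more items also stores the first $m$. Since $\varepsilon$ is arbitrary and $g$ is continuous, this suffices.

Put

$$\lambda=\frac{Pk}n,\qquad\kappa=\frac{p^{1+\varepsilon}}4,\qquad\sigma=\sqrt\lambda+\kappa\lambda,\qquad\eta=\frac12\min(e,1-e).$$

For a set $A$ of labels, let

$$\boldsymbol\xi(A)=\sum_{\mu\in A}\mathbf s^\mu-a\sum_{\mu=1}^m\mathbf s^\mu.$$

Call $A$ *typical* if $\bigl||A|-P\bigr|\le\varepsilon P$ and $\|\boldsymbol\xi(A)\|_1\le n\sigma$.

For a random column, $E\|\boldsymbol\xi\|_1\le\sqrt{nPk}=n\sqrt\lambda$. Adding or removing a label changes $\|\boldsymbol\xi\|_1$ by at most $k$, so its variance is at most $Pk^2$ by the Efron–Stein inequality. By Chebyshev's inequality, a column fails to be typical with probability at most $(\varepsilon^{-2}+\kappa^{-2})/P$. The expected number of such columns is therefore $O(\log n)$.

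Activity control makes the effective threshold depend on the key. To allow for this, let $\Theta$ be the set of multiples of $\kappa$ in $[-n,n+1]$, and let $\theta\in\Theta^m$. Call $A$ *$\theta$-separable* if there are a vector $\mathbf w$ with $\|\mathbf w\|_1\le n$, a number $h$, and a set $X\subset A$ with $|X|\le\varepsilon P$, such that

$$\mathbf w\cdot\mathbf s^\mu-h-\theta_\mu\ \begin{cases}\ge\kappa k,&\mu\in A\setminus X,\\ \le0,&\mu\notin A.\end{cases}\tag{6.12}$$

**Lemma 3.** For large $n$ and each fixed $\theta\in\Theta^m$, a random column is both typical and $\theta$-separable with probability at most $2^{-n}$.

Call the list of items *regular* if every column has size within $P/\log n$ of $P$, and every two columns share at most $(1+1/\log n)aP$ labels. Since $aP$ is of order $n^{1-e}/\log n$, Chernoff's bound shows that the list is regular with probability tending to 1.

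**Lemma 4.** Let $n$ be large. If a regular list is stored with radius $p$ under activity control, then for some $\theta\in\Theta^m$ at least $n^{1-\eta}/4$ columns are $\theta$-separable.

The two lemmas are proved in Appendices B and C.

With probability tending to 1, the list is regular and at most $n^{1-\eta}/8$ columns fail to be typical. Storage then implies that, for some $\theta$, at least $n^{1-\eta}/8$ columns are both typical and $\theta$-separable.

If all the $r_i^\mu$ were independent with mean $a$, Lemma 3 would bound the probability of this last event by

$$|\Theta|^m\,2^n\,2^{-n^{2-\eta}/8}.$$

The actual distribution is obtained by conditioning every item to have $an$ ones. That condition has probability at least $(n+1)^{-m}$, because $an$ is a mode of the binomial distribution. Since $|\Theta|=O(n)$ and $m\log n=O(n^{1+e})$, the actual probability is at most

$$2^{O(n^{1+e})-n^{2-\eta}/8}\longrightarrow0.$$

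This completes the proof of Theorems 1 and 2. ∎

### 6.3. The autoassociative network

Apply Section 6.1 with $n'=n/2$ in place of $n$, with $\gamma=2/3$, $e=1/2$ and $a=k/n'$. This gives weights from the key neurons to the item neurons. The stored information is asymptotic to $(1-5\delta)(n^2/4)\log q$, which implies (5.1) when $\delta$ and $p$ are small.

The key neurons must also be restored. Before filling the keys up to $k$ ones, add an independent second copy of the registers of Lemma 2. It needs $O(t^{-1/2}n)$ of the free lines and at most $k/2$ further ones.

Since $P\ge n'/\log n'$, we have $1/a\le p^{2/3}P$, and so $N/a\le p^\delta P$. A neuron of the second part is active only for labels of its own sector, and there are at most $NL/a\le Lp^\delta P$ of these.

A neuron in either copy of the first part is active only for labels which choose its block. Their number is binomial, with mean at most $mN/(16X_0)\le t^{3/2}p^\delta P$. Both bounds are below $X_0/2$ for small $p$. By Chernoff's bound, with probability tending to 1 every register neuron is active for at most $X_0$ labels.

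For each register neuron, apply Lemma 2 to the set of labels for which it is active, using a copy of the first part which does not contain that neuron. The required independence holds, and no self-connection is used. The neurons which are always on or always off need only a threshold.

A whole pattern has $2k$ ones, so noise changes each weighted sum by at most twice the bound (6.10). The threshold $-1/2$ still gives exact recall. No weight leaves an item neuron. A union bound over the neurons and averaging over the keys prove Theorem 3. ∎

## APPENDIX A. BINARY PATTERNS WITH ONE ADJUSTABLE COEFFICIENT

We prove Lemma 1. Fix $S\in\mathcal S$. Let $\mathcal Z$ consist of $S$ itself and its nonempty subsets of size at most $2t^{2/3}$. Put $v=\lceil3t^{2/3}\log t\rceil$. For large $t$,

$$|\mathcal Z|\le(t+1)^{2t^{2/3}}+1<2^v.$$

Let $V$ be the span of $v$ independent uniform vectors of $\mathbb F_2^S$. For $Z\in\mathcal Z$, the character $\chi_Z$ is constant on $V$ with probability $2^{-v}$. We may therefore fix $V$ so that none of these characters is constant on it. Each of them then sums to zero over every coset of $V$.

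The number of cosets is a power of two, and it is at least $2^{t/2-t^{2/3}-v}\ge2Q$. Hence there is a function $\varphi:\mathbb F_2^S\to\{-1,1\}$ which is constant on cosets and has mean $\tau$. It satisfies

$$E[\chi_Z\varphi]=0\qquad(Z\in\mathcal Z),\tag{A.1}$$

where $E$ denotes the uniform average. Regard $\varphi$ as a function on $\{0,1\}^t$, and put

$$x_{S,\tau}=\frac{1+\chi_S\varphi}2.$$

By (A.1) with $Z=S$, this function has exactly $N/2$ ones.

Since $S'$ is nonempty, the left side of (6.2) equals $E[\chi_{S\triangle S'}\varphi]$. This is $\tau$ when $S'=S$. If $S'$ is not contained in $S$, it vanishes, because $\varphi$ depends only on the coordinates in $S$. If $S'$ is a proper subset of $S$, then $|S\setminus S'|\le2t^{2/3}$, and it vanishes by (A.1). ∎

## APPENDIX B. PROBABILITY OF A SEPARABLE COLUMN

We prove Lemma 3. For each typical $\theta$-separable set $A$, fix a triple $(\mathbf w,h,X)$ satisfying (6.12), and write $f_\mu$ for the left side of (6.12).

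Let $A$ and $A'$ be two such sets with $|A|=|A'|$ and $X=X'$. Primes denote the quantities belonging to $A'$. Then

$$(\mathbf w-\mathbf w')\cdot(\boldsymbol\xi-\boldsymbol\xi')=\sum_{\mu\in A\setminus A'}(f_\mu-f'_\mu)+\sum_{\mu\in A'\setminus A}(f'_\mu-f_\mu)\ \ge\ \kappa k\,|A\triangle A'|.\tag{B.1}$$

In the equality, $\theta_\mu$ cancels in every term, and $h-h'$ cancels because the sets have equal size. The inequality holds because $X\subset A\cap A'$.

We attach an integer vector $\mathbf z(A)$ to each set, in such a way that equality of the triples $(|A|,X,\mathbf z(A))$ implies $|A\triangle A'|\le\varepsilon P$. To count its values, note that an $\ell_1$-ball of radius $nR$ contains at most $(6(R+1))^n$ integer points. Indeed, the unit cubes around these points lie in a ball of volume $(2nR+n)^n/n!$. Also, by (6.11), for small $p$ and large $n$,

$$p^{-\gamma}\le\lambda\le(2\ell/e)\,p^{-\gamma}.\tag{B.2}$$

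*The case $\gamma\le2/3$.* Take $\mathbf z(A)=\sum_{\mu\in A}\mathbf s^\mu$. Equal triples give $A=A'$ by (B.1). The vector $\mathbf z(A)$ lies in a fixed $\ell_1$-ball of radius $n\sigma$. By (B.2), $\kappa\sqrt\lambda\le1$, so $\sigma\le2\sqrt\lambda$. The logarithm of the number of values of $\mathbf z$ is therefore at most

$$n\bigl(g(\gamma)\ell+O(\log\ell)\bigr).$$

*The case $\gamma>2/3$.* Put $\rho=2\sqrt{\varepsilon\kappa\lambda}$ and take, componentwise,

$$\mathbf z(A)=\left\lfloor\frac1\rho\left(\frac{\boldsymbol\xi}{\sqrt\sigma}+\sqrt\sigma\,\mathbf w\right)\right\rfloor.$$

For equal triples, (B.1) and the inequality $\|\mathbf u+\mathbf v\|_2^2\ge4\,\mathbf u\cdot\mathbf v$ give

$$n\rho^2\ge\left\|\frac{\boldsymbol\xi-\boldsymbol\xi'}{\sqrt\sigma}+\sqrt\sigma\,(\mathbf w-\mathbf w')\right\|_2^2\ge4\kappa k\,|A\triangle A'|.$$

Thus $|A\triangle A'|\le\varepsilon n\lambda/k=\varepsilon P$. Moreover,

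$$\frac{\|\mathbf z(A)\|_1}n\le1+\frac{2\sqrt\sigma}\rho=1+\varepsilon^{-1/2}\left(1+\frac1{\kappa\sqrt\lambda}\right)^{1/2}.$$

By (B.2), $1/(\kappa\sqrt\lambda)\le4p^{-(1+\varepsilon-\gamma/2)}$. The logarithm of the number of values of $\mathbf z$ is therefore at most

$$n\bigl((g(\gamma)+\varepsilon/2)\ell+O(1)\bigr).$$

The implied constants depend only on $e$ and $\varepsilon$. In both cases, for small $p$, there are at most $2^{(g(\gamma)+\varepsilon)\ell n}$ values of $\mathbf z$.

Recall that $P\log(1/a)=(B+o(1))n$ and $P=o(n)$. The number of pairs $(|A|,X)$ is at most

$$(m+1)\left(\frac3{\varepsilon a}\right)^{\varepsilon P}=2^{\varepsilon Bn+o(n)}.$$

Fix a triple and one set $A_0$ which has it. Every set with this triple contains a subset of $A_0$ of size at least $(1-2\varepsilon)P$. A random column does so with probability at most

$$2^{|A_0|}a^{(1-2\varepsilon)P}=2^{-(1-2\varepsilon)Bn+o(n)}.$$

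Summing over the triples, the required probability is at most

$$2^{\,n[(g(\gamma)+\varepsilon)\ell-(1-3\varepsilon)B+o(1)]}.$$

Since $B=(g(\gamma)+5\varepsilon)\ell\le\ell$, the bracket is at most $-\varepsilon\ell+o(1)$. This is below $-1$ for small $p$ and large $n$. ∎

## APPENDIX C. ELIMINATION OF ACTIVITY CONTROL

We prove Lemma 4. Let $\mathbf 1$ be the vector of ones, and put

$$F_i^\mu=u_i\Bigl((1-p)\mathbf s^\mu+\frac{pk}n\mathbf 1\Bigr),\qquad D(i,j)=\frac1n\min_{\alpha\in\mathbb R}\|\mathbf w_i-\mathbf w_j-\alpha\mathbf 1\|_1.$$

Storage consists of finitely many strict inequalities. After a small perturbation of the weights we may therefore assume that $D(i,j)>0$ for $i\ne j$, so that $D$ is a metric on the neurons. By duality,

$$nD(i,j)=\max\{(\mathbf w_i-\mathbf w_j)\cdot\mathbf v:\ \|\mathbf v\|_\infty\le1,\ \mathbf v\cdot\mathbf 1=0\}.\tag{C.1}$$

**Two inequalities.** Let $\mathbf x$ be any binary vector with $k$ ones. It is reached from $\mathbf s^\mu$ by at most $k$ disjoint exchanges of a one and a zero. Perform a uniformly chosen set of $\lceil pk\rceil$ of these exchanges, or all of them if there are fewer. Every exchange is performed with the same probability, which is at least $p$. Hence $(1-p)\mathbf s^\mu+p\mathbf x$ is a convex combination of $p$-noisy versions of $\mathbf s^\mu$.

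By convexity, the same holds for every $\mathbf x\in[0,1]^n$ with sum $k$. Since $k\le n/2$, this includes $\mathbf x=(k/n)(\mathbf 1-\mathbf v)$ for every $\mathbf v$ in (C.1). Thus (2.2) yields

$$F_i^\mu-F_j^\mu>pk\,D(i,j)\qquad\text{if } r_i^\mu=1,\ r_j^\mu=0.\tag{C.2}$$

By regularity, neither of two columns contains the other. So $F_i^\mu-F_j^\mu$ takes both signs as $\mu$ varies, for $i\ne j$. By (C.1), any two of its values differ by at most $nD(i,j)$. Therefore

$$|F_i^\mu-F_j^\mu|\le nD(i,j)\qquad\text{for all } i,j,\mu.\tag{C.3}$$

We also note that, if $D(i,c)\le R$, then

$$\frac{F_i^\mu-F_c^\mu}R=\mathbf w\cdot\mathbf s^\mu-h\qquad\text{for all }\mu\tag{C.4}$$

for some $h$ and some $\mathbf w$ with $\|\mathbf w\|_1\le n$. The reason is that all keys have $k$ ones, so a constant vector can be absorbed in $h$.

**Choice of a scale.** Let $\Phi(R)$ be the largest number of neurons in a closed $D$-ball of radius $R$ centered at a neuron. Let $R_0>0$ be the least radius with $\Phi(R_0)\ge n/2$. Put

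$$R_l=p^{\varepsilon l}R_0,\qquad J=\left\lceil\frac{2\log n}{\varepsilon\ell}\right\rceil,\qquad\zeta=\frac{\varepsilon^2}{100}.$$

Then $R_J\le R_0/n^2$. For small $p$ and large $n$, we also have $\zeta^J\ge n^{-\eta}$.

By the choice of $\eta$, every set $U$ of at least $n^{1-\eta}/2$ neurons satisfies $|U|>an$ and $a|U|\to\infty$. In particular, such a set contains an inactive neuron for every item.

**Case 1: $\Phi(R_{l+1})\le\zeta\Phi(R_l)$ for some $l<J$.** Take the first such $l$, and put $R=R_l$. Let $U$ be a ball of radius $R$, with center $c$, which contains $\Phi(R)$ neurons. Then $|U|\ge\zeta^ln/2\ge n^{1-\eta}/2$.

For each $\mu$, let $j(\mu)$ maximize $F_j^\mu$ over the inactive neurons of $U$. Let $U_\mu$ be the set of active neurons of $U$ within distance $p^\varepsilon R/2$ of $j(\mu)$.

Any two members of $U_\mu$ are within $R_{l+1}$ of each other. There are at most $\zeta|U|^2$ ordered pairs of neurons of $U$ this close. Each pair of distinct neurons is active together in at most $2aP=2a^2m$ items. Hence

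$$\sum_\mu|U_\mu|\,(|U_\mu|-1)\le2\zeta a^2m|U|^2.$$

By the Cauchy–Schwarz inequality, and since $m=P/a=o(P|U|)$,

$$\sum_\mu|U_\mu|\le m+\sqrt{2\zeta}\,P|U|\le\frac{\varepsilon P|U|}2.$$

Thus at least half of the neurons $i\in U$ have $|X_i|\le\varepsilon P$, where $X_i=\{\mu:i\in U_\mu\}\subset A_i$.

Let $\theta_\mu$ be $(F_{j(\mu)}^\mu-F_c^\mu)/R$, rounded up to a multiple of $\kappa$. By (C.3), it belongs to $\Theta$. For $i\in U$, consider

$$\frac{F_i^\mu-F_c^\mu}R-\theta_\mu.$$

If $\mu\notin A_i$, this is nonpositive by the choice of $j(\mu)$. If $\mu\in A_i\setminus X_i$, then (C.2) shows that it is at least $p^{1+\varepsilon}k/2-\kappa\ge\kappa k$. By (C.4), at least $|U|/2\ge n^{1-\eta}/4$ columns are $\theta$-separable.

**Case 2: there is no such $l$.** Then some ball $U$ of radius $R_J$, with center $c$, contains at least $n^{1-\eta}/2$ neurons. Call a label *silent* if its item has no active neuron in $U$.

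For a uniformly chosen label, let $Y$ be the number of active neurons in $U$. Regularity gives

$$E[Y]=(1+o(1))\,a|U|\to\infty,\qquad E[Y(Y-1)]\le(1+o(1))\,a^2|U|^2.$$

Hence $\operatorname{Prob}\{Y>0\}\ge E[Y]^2/E[Y^2]\to1$, and only $o(m)$ labels are silent. Let $X_i$ be the set of silent labels in $A_i$. Then $\sum_i|X_i|=o(m)\,an=o(nP)$, so $|X_i|\le\varepsilon P$ for all but $o(n)$ neurons.

By the minimality of $R_0$, more than $n/2$ neurons $i$ satisfy $D(i,c)\ge R_0\ge n^2R_J$. For these neurons put

$$\phi_i^\mu=\frac{F_i^\mu-F_c^\mu}{D(i,c)}.$$

If $\mu\in A_i$, compare $i$ with an inactive neuron of $U$. By (C.2) and (C.3),

$$\phi_i^\mu\ge pk(1-n^{-2})-1/n\ge\kappa k.$$

If $\mu\notin A_i$ and $\mu$ is not silent, comparison with an active neuron of $U$ gives

$$\phi_i^\mu\le1/n-pk(1-n^{-2})\le0.$$

For every label, $\phi_i^\mu\le n$ by (C.3).

Put $\theta_\mu=\kappa\lceil n/\kappa\rceil$ for silent labels, and $\theta_\mu=0$ for the others. Then $\phi_i^\mu-\theta_\mu$ satisfies the inequalities (6.12) with the exceptional set $X_i$. By (C.4), at least $n/2-o(n)\ge n^{1-\eta}/4$ columns are $\theta$-separable. ∎
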